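# The Memory Cost of Learning Features with Millions of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In face recognition and related tasks, a network is trained with millions of classes and its classification layer is then discarded. Only the features are kept, yet the discarded layer dominates the training memory. Random projection makes this layer slimmer, but its size remains linear in the number of classes $C$. We ask whether any other architecture, loss or hashing scheme can avoid this cost on shuffled data, and show that none can. For $r$-dimensional features in a standard Gaussian model of verification with many balanced classes, $\Theta(rC/p)$ bits are necessary and sufficient to reach the optimal error rate in $p$ passes over a shuffled data set. The lower bound holds for every algorithm, even when the output is a single vector in the plane. For long-tailed data we determine the one-pass trade-off up to logarithmic factors: the best use of $M$ bits is to keep a slimmed layer for the $M/r$ most frequent classes and ignore the others. The proof replaces the score of the model by a statistic of pure noise and shows that a small memory cannot predict this statistic.

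**Keywords:** extreme classification, representation learning, random projection, memory lower bounds

## 1 Introduction

A softmax layer with $C$ classes and input dimension $d$ has $dC$ parameters. With a million classes it can be far larger than the rest of the network. Yuan et al. [23] place a random projection of size $m\ll d$ in front of this layer, which reduces the count to $mC$. In their face verification experiments the slimmed model learns features as good as those of the full model. Their recovery theorem concerns the classifier on fixed features, and does not say how much memory is needed to learn the features.

Verification is performed on new identities, so nothing about an individual training class is needed at test time. One might therefore hope to remove the factor $C$ altogether. We prove that this is impossible on shuffled data, and that slimming already achieves the smallest possible order of memory. We first review the two relevant lines of work.

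### 1.1 Memory-Saving Methods

Besides projection, one can evaluate the softmax on a selected or sampled set of classes [1,24]. This saves computation but still stores every class. Other methods let classes share parameters through hashing or grouping [14,15], or keep a queue of recent classes and load examples in same-class pairs [13]. To our knowledge, no result says how much feature quality such methods must give up for a given memory.

### 1.2 Lower-Bound Methods

Memory–sample trade-offs are known for parities [18], regression [19] and other high-dimensional problems [16]. The memory at stake there is polynomial in the dimension of one example. The closest results on learning with many subpopulations are those of Brown et al. [2,3]. Their learner is tested on the subpopulations it was trained on, so its output must itself grow with their number. Our output does not grow with $C$.

The closest results in technique concern collisions. Testing uniformity [6] and distinguishing a random function from a random permutation [7] require the product of memory and sample size to grow with the domain. Our recursive halving of the stream is similar in spirit to the hybrid argument of Dinur [7]. Lower bounds are also known for computing frequency moments in random order [4]. These works treat testing or accurate computation. We need to bound how much statistical information a learner can retain, at every level of accuracy. Our Lemma 1 is a second-moment relative of the Gap-Hamming bound [5] and of the bound of Hadar et al. [10] on estimating a correlation.

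### 1.3 Challenges

Two difficulties stand in the way of a lower bound.

1. **No single cut is hard.** Either half of a shuffled data set contains a constant fraction of the same-class pairs. A player who holds one half can reach the optimal rate without communicating, so the usual two-party reduction gives nothing.
2. **The examples are dependent.** Every class has a hidden center, an incidental parameter in the sense of Neyman and Scott [17]. If the centers stay hidden, the states of the learner do not form a Markov chain. If they are revealed, every example becomes informative by itself.

### 1.4 Our Contributions

1. For balanced classes, we show that the optimal error rate requires (memory) $\times$ (epochs) $=\Omega(rC)$, with no restriction on the learner and no logarithmic loss.
2. For arbitrary class frequencies, we bound the error of every learner by an explicit function of its memory.
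3. We give a learner that starts from a random projection and stores $O(r)$ bits per retained class. It matches the first bound up to constants and the one-epoch case of the second up to logarithmic factors.
4. We extend the lower bound to stochastic training with resampling and noise augmentation.

## 2 Proposed Approach

We formulate the problem, give the learner, and then state the lower bounds. All proofs are in the supplement. We fix $\rho\in(0,1)$ and write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on $\rho$. The sample size is $n\ge2$, and $\ell=\lceil\log_2 n\rceil$.

### 2.1 Formulating the Feature Learning Problem

We use probabilistic linear discriminant analysis [12] with whitened inputs.

**Assumption 1**

(1) *$O=[U,U_\perp]$ is a uniformly random orthogonal matrix, with $U\in\mathbb R^{d\times r}$ and $1\le r\le d/2$.*

(2) *The labels $y_1,\dots,y_n$ are drawn independently from known frequencies $q_1\ge\dots\ge q_C>0$.*

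(3) *The inputs are*
$$x_t=Ua_t+U_\perp g_t,\qquad a_t=\sqrt\rho\,z_{y_t}+\sqrt{1-\rho}\,\nu_t. \tag{1}$$
*The class centers $Z=(z_1,\dots,z_C)$ and the noise vectors $\nu_t\in\mathbb R^r$, $g_t\in\mathbb R^{d-r}$ are standard Gaussian. They are independent of each other, of $O$ and of the labels.*

Each input is standard Gaussian, and two inputs of one class have cross-covariance $\rho UU^\top$. The learner outputs a feature extractor $\widehat U\in\mathbb R^{d\times r}$ with orthonormal columns. Its error is
$$\varepsilon=1-\tfrac1r\,\mathbb E\|\widehat U^\top U\|_F^2. \tag{2}$$
This measures verification on new classes. The score $\langle\widehat U^\top x,\widehat U^\top x'\rangle$ has mean $0$ and variance $r$ for two different classes, and mean $\rho r(1-\varepsilon)$ for the same class.

An *$(M,p)$-learner* reads $(x_1,y_1),\dots,(x_n,y_n)$ in this order $p$ times. Between examples it keeps a state of $M\ge1$ bits, and its output is a function of the final state. The update rule is arbitrary, may be randomized, and may depend on the time and on $q$. All weights, optimizer states, queues and sketches count towards $M$.

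Let $k_c=nq_c$. Class $c$ appears with probability of order $\min(1,k_c)$ and supplies on average order $\min(k_c,k_c^2)$ disjoint pairs. For $H\ge2$ define
$$J(H)=\max\Big\{j\le C:\sum_{c\le j}\min(1,k_c)\le H\Big\},\qquad N(H)=\sum_{c\le J(H)}\min(k_c,k_c^2). \tag{3}$$
Thus $N(H)$ is the order of the number of pairs caught by a table of about $H$ entries reserved for the most frequent classes. Since $k_c$ is nonincreasing, and the first sum in (3) is at least $H/2$ at $j=J(H)<C$,
$$N(H)\ge \tfrac H2\,k_{J(H)+1},\qquad N(H')\le\tfrac{2H'}{H}N(H)\quad\text{for }H'\ge H, \tag{4}$$
where $k_{C+1}=0$.

### 2.2 Solving the Problem with a Slimmed Layer

Algorithm 1 keeps a projection $R$ and a table of short class vectors $w_c$. Its first stage improves a random projection, and its second stage refines the result. Each update is a gradient step on a center loss [22]. We analyze it as a noisy power method, following Hardt and Price [11].

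---
**Algorithm 1** A two-stage learner with a slimmed layer

**input:** $H$, $p$. Set $m=\min\{d,\lceil c_1(r+\ell)\rceil\}$ for a large constant $c_1$, and $S=\lceil\log_2d\rceil+3$.

1. Draw $R\in\mathbb R^{d\times m}$ uniformly among matrices with orthonormal columns.
2. Take $S$ consecutive windows of length $\lfloor n/(2S)\rfloor$ at the start of the first epoch. In each window, run Algorithm 2 on the classes $c\le J(\max\{2,H/\ell\})$, and replace $R$ by the top $m$ left singular vectors of the result. After the last window keep only the top $r$.
3. Split the classes $c\le J(pH)$ greedily into at most $p$ consecutive groups, closing a group once its sum of $\min(1,k_c)$ reaches $H$.
4. Run Algorithm 2 once more. In the second half of epoch $i$, feed it the examples of group $i$. Empty the table between epochs.

**output:** the top $r$ left singular vectors of the result.

---
**Algorithm 2** Update of the projection $R$

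1. Start with an empty table, $F=0$ and $Y=0$.
2. **for** each example $(x,c)$ of an admitted class **do**
   - **if** $c$ is not in the table, store $w_c=R^\top x$, rounding each entry to an adjacent integer at random and without bias;
   - **else** add $x(w_c-R^\top x)^\top$ to $F$, add $1$ to $Y$, and delete $w_c$.
3. **return** $\widetilde R=R+F/Y$.

---

**Theorem 1.** *There is a constant $c_0$ such that, if $H\ge2$ and $N(H)\ge c_0\,dr\ell^6$, Algorithm 1 achieves*
$$\varepsilon\lesssim\frac d{N(pH)}. \tag{5}$$
*It uses $O(rH+dr\ell^2)$ bits and an index of the table. The index takes $O(H)$ bits if all $k_c\ge1$, and $O((H+\ell)\log(2C))$ bits in general.*

**Remarks:** A retained class costs $O(r)$ bits, whatever the input dimension. The dimension $d$ enters the memory only through the projection and its update.

### 2.3 Bounding the Error of Every Learner

For a random matrix $W$, define the seminorm $[\![W]\!]$ by
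$$[\![W]\!]^2=\mathbb E\big\|\mathbb E[W\mid O,\widehat U]\big\|_F^2 .$$
It measures how much of $W$ can be predicted from the output. Put $\beta=\rho/\sqrt{1-\rho}$ and
$$T=\sum_{t=1}^n g_t\,(\sqrt\rho\,z_{y_t}-\beta\nu_t)^\top. \tag{6}$$
This is the score of the model with respect to $U$ when $Z$ is observed. The first step is a van Trees inequality [9].

**Proposition 1.** *Every estimator computed from the data and from independent randomness satisfies*
$$\varepsilon\ge\min\Big\{\frac14,\ \frac{d^2r}{16[\![T]\!]^2}\Big\}.$$

The next identity resolves the second challenge. For an interval $I\subseteq[n]$, let $n_{I,c}$ be the number of examples of class $c$ in $I$. Let $G_{I,c}$ and $V_{I,c}$ be the sums of their vectors $g_t$ and $\nu_t$.

**Proposition 2.** *The contribution of these examples to $T$ equals $P_{I,c}+K_{I,c}$, where*
$$P_{I,c}=\beta\sum_{\substack{t\ne\tau\in I\\ y_t=y_\tau=c}}g_t\nu_\tau^\top,\qquad K_{I,c}=G_{I,c}\,\zeta_{I,c}^\top,\qquad \zeta_{I,c}=\sqrt\rho\,z_c-\beta V_{I,c}. \tag{7}$$
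*Given $O$ and the examples in $I$, the vectors $\zeta_{I,c}$ are independent centered Gaussians with covariance $(\rho+\beta^2n_{I,c})\mathrm{Id}$. In particular, $[\![K_{[n],c}]\!]=0$.*

The term $P_{I,c}$ does not involve the class centers. We can therefore condition on $Z$, which makes the examples independent, without revealing anything about this term. It remains to show that a small memory cannot predict a sum over colliding pairs of noise vectors.

**Theorem 2.** *For all class frequencies, every $(M,1)$-learner satisfies*
$$\varepsilon\gtrsim\min\Big\{1,\ \frac d{N(2+M\ell^2/r)}\Big\}, \tag{8}$$
*and every $(M,p)$-learner satisfies*
$$\varepsilon\gtrsim\min\Big\{1,\ \frac d{N(2+pM\ell^3)}\Big\}. \tag{9}$$

For balanced classes we can remove the factors $\ell$ and keep the factor $r$ for any number of epochs.

**Theorem 3.** *Let $q_c=1/C$, $n\ge C$ and $\phi=pM/(rC)\le1$. Every $(M,p)$-learner satisfies*
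$$\varepsilon\gtrsim\min\Big\{1,\ \frac dn\cdot\frac1{\sqrt\phi\,\log(2/\phi)}\Big\}. \tag{10}$$
*For $p=1$, the factor $\sqrt\phi\log(2/\phi)$ can be replaced by $\phi\log^2(2/\phi)$.*

**Remarks:** These bounds require no relation between $d$ and $C$. They hold for $d=2$ and $r=1$, where the learner estimates one angle. They also apply to the worst case over any richer family of distributions that contains (1).

### 2.4 Training with Resampling and Augmentation

Stochastic training often draws examples afresh and perturbs them. To model this, let the learner take $pn$ steps. At step $t$ it receives a uniform index $i_t\in[n]$, the label $y_{i_t}$ and the input $x_{i_t}+\sigma e_t$. Here $\sigma>0$, the $e_t$ are standard Gaussian, and all indices and perturbations are independent of each other and of the data.

**Theorem 4.** *Let $q_c=1/C$ and $k=n/C\ge1$. Every such learner with $M$ bits of memory satisfies*
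$$\varepsilon\gtrsim\min\Big\{1,\ \frac{\sigma^4\,dr}{M\,p\,(p+\ell)(k+\ell)^2}\Big\}. \tag{11}$$

**Remarks:** For fixed $k$, $p$ and $\sigma$, a vanishing error of order $d/n$ again requires $\Omega(rC/\ell^3)$ bits.

## 3 Evaluation of the Bounds

### 3.1 Results on Balanced Classes

With unlimited memory the optimal error has order $d/n$. Theorem 3, together with Theorem 1 for $H=\lceil C/p\rceil$, gives the memory needed to reach it.

**Corollary 1.** *Let $q_c=1/C$, $n\ge C$ and $C/p\ge c_0dr\ell^6$. Fix a sufficiently large constant $A$ and let $n$ be large. The least $M$ for which some $(M,p)$-learner achieves $\varepsilon\le Ad/n$ is $\Theta(rC/p)$, with constants depending only on $A$ and $\rho$.*

A full layer with $dC$ parameters is therefore too large by a factor of at least order $d/r$. Beyond slimming, memory can be saved only by spending proportionally more epochs.

### 3.2 Results on Long-Tailed Classes

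Theorem 1, (8) and (4) give the following.

**Corollary 2.** *Suppose that all $k_c\ge1$ and $c_2dr^2\ell^6\le M\le rC$, for a large constant $c_2$. Up to a factor $O(\ell^2)$, the least error of an $(M,1)$-learner is*
$$\frac{d}{n\,(q_1+\dots+q_{\lfloor M/r\rfloor})}.$$

Up to this factor, no way of sharing memory between classes is better than dropping the tail. For Zipf frequencies $q_c\propto c^{-s}$ with fixed $0\le s<1$, the error is $(d/n)(rC/M)^{1-s}$, so nearly linear memory remains necessary. For $s=1$, Algorithm 1 has error $O\big((d/n)\log C/\log(M/r)\big)$, and sublinear memory can attain the optimal rate.

### 3.3 Results on Grouped Data

Suppose that the examples instead arrive in consecutive same-class pairs. The table of Algorithm 2 then needs only one entry. For $n\ge c_0dr\ell^6$, the proof of Theorem 1 gives $\varepsilon\lesssim d/n$ with $O(dr\ell^2)$ bits and one stored label. The linear memory cost is thus caused by the shuffled order. A method that controls the order, as paired loading does [13], can avoid it.

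## 4 Conclusion

Learning features at the optimal rate from shuffled, balanced data requires memory linear in the number of classes, and a slimmed layer has the right size. For long-tailed data, the fraction of the sample that can be used in one epoch is, up to logarithmic factors, the mass of the classes that fit in memory.

Three questions remain open. For several epochs and general frequencies, (5) and (9) can differ by a factor $r$ as well as logarithms. Reshuffling in every epoch without augmentation noise is not covered by our lower bounds. Finally, Theorem 1 concerns Algorithm 1 in the Gaussian model, and we have not shown that cross-entropy training attains the same bound.

## Supplement

Mutual information $\mathsf I$ is measured in nats, so a variable of $M$ bits carries at most $M$ nats. We use three facts.

**(F1)** Let $\gamma$ be a standard Gaussian vector and $\Pi$ a random variable. On an extended probability space there is a standard Gaussian $\gamma'$, independent of $\Pi$, with $\mathbb E\|\gamma-\gamma'\|^2\le2\,\mathsf I(\gamma;\Pi)$. This is Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian measure [20], applied to the law of $\gamma$ given $\Pi$. In particular, $\mathbb E\|\mathbb E[\gamma\mid\Pi]\|^2\le2\,\mathsf I(\gamma;\Pi)$.

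**(F2)** If $X_1,\dots,X_j$ are independent, then $\sum_i\mathsf I(X_i;\Pi)\le\mathsf I(X_1,\dots,X_j;\Pi)$.

**(F3)** If $X$ is binomial with mean $\lambda\le3$, then
$$\mathbb E[X^2\mathbf 1\{X>\Lambda\}]\le2^{-\Lambda}\,\mathbb E[X4^X]\le2^{-\Lambda}\,4\lambda e^{3\lambda}\lesssim2^{-\Lambda}\lambda .$$

### A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Given $O$ and its class center $z$, an input has law $\mathcal N(\sqrt\rho\,Uz,\ \mathrm{Id}-\rho UU^\top)$. Up to terms that do not depend on $U$, its log-density is
$$-\frac{\rho}{2(1-\rho)}\|U^\top x\|^2+\frac{\sqrt\rho}{1-\rho}\,z^\top U^\top x .$$
Let $\partial_{ij}$ be the derivative along the plane rotation that turns column $u_j$ of $U$ towards column $v_i$ of $U_\perp$. Applied to the log-density of $x_t$, it gives
$$g_{t,i}\,\frac{\sqrt\rho}{1-\rho}\,(z_{y_t}-\sqrt\rho\,a_t)_j=g_{t,i}\,(\sqrt\rho\,z_{y_t}-\beta\nu_t)_j .$$
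So the derivative of the joint log-density of $Z$ and the data is $T_{ij}$.

Let $Q=\widehat U\widehat U^\top$ and $f=\operatorname{tr}(U^\top QU)$. For fixed $Q$, the matrix of first derivatives is $\nabla f=2U_\perp^\top QU$. Also $\partial_{ij}^2f=2(v_i^\top Qv_i-u_j^\top Qu_j)$, so that $\sum_{ij}\partial_{ij}^2f=-2(df-r^2)$. If $\mu_j\in[0,1]$ are the eigenvalues of $U^\top QU$, then
$$\|\nabla f\|_F^2=4\sum_j\mu_j(1-\mu_j)\le4(r-f).$$

The rotations preserve the law of $O$. Integration by parts therefore gives $\mathbb E[\partial_{ij}^2f+T_{ij}\,\partial_{ij}f]=0$. We sum over $i,j$ and use that $\nabla f$ is a function of $(O,\widehat U)$:
$$2dr\,(1-\varepsilon-r/d)=\mathbb E\langle\nabla f,T\rangle\le2\sqrt{r\varepsilon}\;[\![T]\!].$$
If $\varepsilon\le1/4$, the left side is at least $dr/2$, and the claim follows. ∎

*Proof of Proposition 2.* The identity follows from $\sum_tg_t\nu_t^\top=G_{I,c}V_{I,c}^\top-\sum_{t\ne\tau}g_t\nu_\tau^\top$, with sums over the examples of class $c$ in $I$.

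Given $O$ and the labels, all remaining variables are jointly Gaussian, and different classes are independent. The vector $\zeta_{I,c}$ is independent of all $g_t$. For $t\in I$ with $y_t=c$, its covariance with $a_t$ is $(\rho-\beta\sqrt{1-\rho})\mathrm{Id}=0$. This gives the conditional law. For $I=[n]$ we obtain $\mathbb E[K_{[n],c}\mid O,\text{data}]=0$. ∎

### B Predicting an Inner Product

The following lemma uses only second moments. This lets us apply it to the sparse, non-Gaussian vectors of class sums.

**Lemma 1.** *Let $A,B$ be independent centered random vectors with covariances $Q_A,Q_B\preceq\lambda\,\mathrm{Id}$. Suppose that they are also independent given $\Pi$. Let $A',B'$ be any random vectors that, given $\Pi$, are centered with covariances $Q_A,Q_B$. Then*
$$\mathbb E\big\langle\mathbb E[A\mid\Pi],B\big\rangle^2\le3\lambda\big(\mathbb E\|A-A'\|^2+\mathbb E\|B-B'\|^2\big).$$

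*Proof.* By scaling, assume $\lambda=1$. Let $\mu_A$ and $\Sigma_A=Q_A+D_A$ be the mean and covariance of $A$ given $\Pi$, and likewise for $B$. Then $\mathbb ED_A=-\mathbb E\mu_A\mu_A^\top$. By conditional independence, $\langle\mu_A,B\rangle$ and $\langle A-\mu_A,B\rangle$ are uncorrelated, and the latter has second moment at least $\mathbb E\operatorname{tr}(\Sigma_A\Sigma_B)$. Hence
$$\begin{aligned}\mathbb E\langle\mu_A,B\rangle^2&\le\operatorname{tr}(Q_AQ_B)-\mathbb E\operatorname{tr}(\Sigma_A\Sigma_B)\\&=\mathbb E\big[\mu_A^\top Q_B\mu_A+\mu_B^\top Q_A\mu_B-\operatorname{tr}(D_AD_B)\big].\end{aligned} \tag{12}$$

The matrix $\mathrm{Id}+D_A=\Sigma_A+(\mathrm{Id}-Q_A)$ is positive semidefinite. Let $a_i^2$ be its eigenvalues, with $a_i\ge0$, and define $b_j$ in the same way from $B$. For $a\ge1\ge b\ge0$,
$$(a^2-1)(1-b^2)\le(a-1)^2+4(a-1)(1-b)\le3(a-1)^2+2(1-b)^2 .$$
It follows that $-(a^2-1)(b^2-1)\le3(a-1)^2+3(b-1)^2$ for all $a,b\ge0$. The squared inner products between two orthonormal eigenbases form a doubly stochastic matrix. Therefore
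$$-\operatorname{tr}(D_AD_B)\le3\sum_i(a_i-1)^2+3\sum_j(b_j-1)^2. \tag{13}$$

The last step is a case of Gelbrich's bound [8]. Add the same independent $\mathcal N(0,\mathrm{Id}-Q_A)$ vector to $A$ and $A'$. Given $\Pi$, the two sums have standard deviations $a_i$ and $1$ along the $i$-th eigenvector. So
$$\mathbb E\big[\|A-A'\|^2\mid\Pi\big]\ge\|\mu_A\|^2+\sum_i(a_i-1)^2 .$$
The same holds for $B$. Substitute both bounds in (12) and (13). ∎

**Lemma 2.** *Let $\Gamma_1,\Gamma_2$ be independent standard Gaussian matrices with the same number of rows and with $d-r$ and $r$ columns. Suppose that they are independent given $\Pi$. If $W$ is a fixed diagonal matrix with entries in $[0,w]$, then*
$$\mathbb E\big\|\mathbb E[\Gamma_1\mid\Pi]^\top W\Gamma_2\big\|_F^2\le6w^2d\,\big(\mathsf I(\Gamma_1;\Pi)+\mathsf I(\Gamma_2;\Pi)\big).$$

*Proof.* Apply Lemma 1 with $\lambda=w$ to a column of $W^{1/2}\Gamma_1$ and a column of $W^{1/2}\Gamma_2$, using the couplings from (F1). Sum over all pairs of columns and use (F2). ∎

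### C Proofs of Theorems 2 and 3

Fix the random bits of the learner to a value that does not increase $\varepsilon$. We condition on $O$ throughout, and all bounds are uniform in $O$. Let $\Lambda\ge1$ be a truncation level.

**Head classes.** Choose $0\le J\le C$. Call $c\le J$ the head and $c>J$ the tail, and put $\theta=k_{J+1}$. The contribution of class $c$ to $T$ has second moment $\lesssim drk_c$. By Proposition 2, inside $[\![\cdot]\!]$ it may be replaced by $P_{[n],c}$, whose second moment is $\lesssim drk_c^2$. We make this replacement for head classes with $k_c<1$. Terms of different classes are orthogonal, so
$$[\![T_{\rm head}]\!]^2\lesssim dr\sum_{c\le J}\min(k_c,k_c^2). \tag{14}$$
If $J=C$, this bounds all of $T$. From now on $J<C$, and $c$ ranges over the tail.

**Blocks.** Halve $[n]$ recursively, as evenly as possible, down to depth $\ell$. An interval $I$ of depth $j$ has length at most $\lceil n2^{-j}\rceil\le3n2^{-j}$. Hence
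$$\lambda_{I,c}:=\mathbb E\,n_{I,c}\le3\theta2^{-j}.$$
Call the intervals of depth $j_0=\max\{0,\lceil\log_2\theta\rceil\}$ *blocks*. At depth $j_0$ or more we have $\lambda_{I,c}\le3$, so (F3) applies. Let $P$ and $K$ be the sums of $P_{I,c}$ and $K_{I,c}$ over all blocks and tail classes. Then
$$[\![T]\!]\le[\![T_{\rm head}]\!]+[\![P]\!]+[\![K]\!]. \tag{15}$$
We write $G_I,V_I,\zeta_I$ for the matrices whose rows are $G_{I,c},V_{I,c},\zeta_{I,c}$.

**Transcripts.** Let $\Pi_I$ list the states in which the learner enters and leaves $I$ in each epoch. It has at most $2pM$ bits. Let $\Pi^j$ collect the $\Pi_I$ over all intervals of depth $j$. It determines the output.

**Lemma 3.** *Given $(Z,\Pi^j)$, the data in different intervals of depth $j$ are independent, and the law of the data in $I$ depends only on $(Z,\Pi_I)$. In particular, $\mathsf I(\text{data in }I;\Pi^j\mid Z)\le2pM$.*

*Moreover, for each $I$ of depth $j$, let $W_I$ be a square-integrable function of $Z$ and the data in $I$, with $\mathbb E[W_I\mid Z]=0$. For every $j'\ge j$,*
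$$\Big[\!\!\Big[\sum_IW_I\Big]\!\!\Big]^2\le\sum_I\mathbb E\big\|\mathbb E[W_I\mid Z,\Pi^{j'}]\big\|_F^2. \tag{16}$$

*Proof.* A consistent list of states occurs exactly when, for every $I$, the data in $I$ drive each listed entering state to the listed leaving state. This event is a product over intervals, and its factor for $I$ is specified by $\Pi_I$. Given $Z$ the examples are independent, which proves the first part.

The $W_I$ are thus independent given $Z$, and also given $(Z,\Pi^{j'})$. Their variances add under both conditionings. Subtracting the two identities shows that the right side of (16) equals $\mathbb E\|\mathbb E[\sum_IW_I\mid Z,\Pi^{j'}]\|_F^2$. Jensen's inequality finishes the proof. ∎

**Lemma 4.** $[\![K]\!]^2\lesssim\Lambda^2\theta\,dpM+drn2^{-\Lambda}$.

*Proof.* If $\theta\le1$, the only block is $[n]$, and $[\![K]\!]=0$. Otherwise there are at most $2\theta$ blocks. By Lemma 3 it suffices to bound $\mathbb E\|\mathbb E[G_I^\top\zeta_I\mid Z,\Pi_I]\|_F^2$ for each block $I$.

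Condition further on $\mathcal A=(y_t,a_t)_{t\in I}$. Consider two sides, one holding $(g_t)_{t\in I}$ and the other holding $Z$ and the data outside $I$. Given $\mathcal A$ they are independent. The first determines $G_I$ and the second determines $\zeta_I$. Each value of $\Pi_I$ corresponds to a product event of the two sides, so they stay independent given $(\mathcal A,\Pi_I)$. Hence
$$\mathbb E[G_I^\top\zeta_I\mid\mathcal A,Z,\Pi_I]=\mathbb E[G_I\mid\mathcal A,\Pi_I]^\top\zeta_I .$$

By Proposition 2, given $\mathcal A$ this has the form treated in Lemma 2, with weights $\sqrt{n_{I,c}(\rho+\beta^2n_{I,c})}\lesssim n_{I,c}$. The classes with $n_{I,c}\le\Lambda$ contribute $\lesssim\Lambda^2dpM$. By (F3), the remaining part of $G_I^\top\zeta_I$ has second moment $\lesssim dr|I|2^{-\Lambda}$. Sum over the blocks. ∎

**Lemma 5.** *If $p=1$, then $[\![P]\!]^2\lesssim\Lambda\theta\,dM+drn2^{-\Lambda}$.*

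*Proof.* Let $s_t$ be the state after example $t$, and let $I(t)$ be the part of its block that precedes $t$. Then $P=\sum_tP_t$, where
$$P_t=\beta\big(g_tV_{I(t),y_t}^\top+G_{I(t),y_t}\nu_t^\top\big)$$
if $y_t$ is in the tail, and $P_t=0$ otherwise. Put
$$\Phi_t=\mathbb E[P_1+\dots+P_t\mid Z,s_t],\qquad \Psi_t=\mathbb E[P_t\mid Z,s_{t-1},x_t,y_t].$$

Given $Z$, example $t$ is independent of the past. So the conditional mean of $P_1+\dots+P_t$ given $(Z,s_{t-1},x_t,y_t)$ is $\Phi_{t-1}+\Psi_t$. The two terms are orthogonal, since $\Psi_t$ is centered given $(Z,s_{t-1})$. As $s_t$ is a function of $(s_{t-1},x_t,y_t)$, Jensen's inequality gives $\mathbb E\|\Phi_t\|_F^2\le\mathbb E\|\Phi_{t-1}\|_F^2+\mathbb E\|\Psi_t\|_F^2$. Thus
$$[\![P]\!]^2\le\sum_t\mathbb E\|\Psi_t\|_F^2. \tag{17}$$

Averaging over example $t$, we find
$$\mathbb E\|\Psi_t\|_F^2=\beta^2\sum_cq_c\Big((d-r)\,\mathbb E\big\|\mathbb E[V_{I(t),c}\mid Z,s_{t-1}]\big\|^2+r\,\mathbb E\big\|\mathbb E[G_{I(t),c}\mid Z,s_{t-1}]\big\|^2\Big).$$
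Conditioning also on the labels can only increase these second moments. The class sums then become independent Gaussians with variances $n_{I(t),c}$. Apply (F1) to the classes with $n_{I(t),c}\le\Lambda$ and (F3) to the others. This gives
$$\sum_c\mathbb E\big\|\mathbb E[V_{I(t),c}\mid Z,s_{t-1}]\big\|^2\lesssim\Lambda M+r|I(t)|2^{-\Lambda},$$
and the same bound for $G$ with $d$ in place of $r$. Finally, $q_c\le\theta/n$ and $|I(t)|\theta/n\le3$. So $\mathbb E\|\Psi_t\|_F^2\lesssim\Lambda\theta dM/n+dr2^{-\Lambda}$, and (17) proves the lemma. ∎

For several epochs we sort the pairs by the depth at which they are separated. With $I',I''$ denoting the two halves of $I$,
$$P=\sum_{j=j_0}^{\ell-1}P^j,\qquad P^j=\beta\sum_{I\text{ of depth }j}\big(G_{I'}^\top V_{I''}+G_{I''}^\top V_{I'}\big).$$

**Lemma 6.** *Let $E_j=drn\theta2^{-j}$. For every $p$ and $j_0\le j<\ell$,*
$$[\![P^j]\!]^2\lesssim2^{-\Lambda}E_j+\min\big\{E_j,\ \ 2^j\Lambda^2dpM,\ \ \Lambda\theta\,drpM\big\}.$$

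*Proof.* Condition on $Z$, and write $\Pi=\Pi^{j+1}$ and $\lambda=3\theta2^{-j}$. By (16) and symmetry, it suffices to bound the sum over $I$ of
$$e_I=\mathbb E\big\|\mathbb E[G_{I'}^\top V_{I''}\mid\Pi]\big\|_F^2 .$$
By Lemma 3 the two halves are independent given $\Pi$, and $\Pi$ carries at most $2pM$ nats about each of them.

*First bound.* The second moment of $G_{I'}^\top V_{I''}$ is at most $dr\sum_c\lambda_{I',c}\lambda_{I'',c}\le dr\lambda|I|$. The sum over $I$ is at most $3E_j$.

*Second bound.* Condition also on the labels in $I$, which keeps the halves independent. For the classes with $n_{I',c},n_{I'',c}\le\Lambda$, use Jensen's inequality and Lemma 2 with weights $\sqrt{n_{I',c}n_{I'',c}}\le\Lambda$. For the other classes, use the second moment and (F3). We obtain
$$e_I\lesssim\Lambda^2dpM+2^{-\Lambda}dr\lambda|I| .$$
There are $2^j$ intervals.

*Third bound.* Here we do not condition on the labels. Let $A$ be a column of $G_{I'}$ and $B$ a column of $V_{I''}$. Their covariances are diagonal and at most $\lambda\,\mathrm{Id}$. We construct the vector $A'$ required by Lemma 1.

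Abbreviate $n_c=n_{I',c}$, $\lambda_c=\lambda_{I',c}$ and $\bar n_c=\mathbb E[n_c\mid\Pi]$, and let $\mathbf y$ denote the labels in $I'$. Write $A_c=\sqrt{n_c}\,\gamma_c$, where $\gamma$ is standard Gaussian and independent of $\mathbf y$. We use fresh Gaussians where $n_c=0$. Applying (F1) given $\mathbf y$ yields a standard Gaussian $\gamma'$ independent of $(\mathbf y,\Pi)$. Both $\gamma$ and $\gamma'$ are standard given $\mathbf y$, so (F3) gives
$$\mathbb E\sum_cn_c(\gamma_c-\gamma_c')^2\lesssim\Lambda\,\mathsf I(\gamma;\Pi\mid\mathbf y)+|I|2^{-\Lambda}.$$

Set $A'_c=\sqrt{n_c\lambda_c/\bar n_c}\;\gamma'_c$ if $\bar n_c>0$, and $A'_c=\sqrt{\lambda_c}\,\gamma'_c$ otherwise. Given $\Pi$, this vector is centered with covariance $\operatorname{diag}(\lambda_c)$, as required. Moreover,
$$\begin{aligned}\mathbb E\sum_c(\sqrt{n_c}\,\gamma'_c-A'_c)^2&=\mathbb E\sum_c\big(\sqrt{\bar n_c}-\sqrt{\lambda_c}\big)^2\\&\le\sum_{t\in I'}\mathbb E\sum_c\Big(\sqrt{\Pr(y_t=c\mid\Pi)}-\sqrt{q_c}\Big)^2\\&\le\sum_{t\in I'}\mathsf I(y_t;\Pi)\le2pM.\end{aligned}$$
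The three inequalities are the triangle inequality in $\mathbb R^{I'}$, the bound $\sum_c(\sqrt{u_c}-\sqrt{v_c})^2\le\mathrm{KL}(u\|v)$ for probability vectors, and (F2). Therefore
$$\mathbb E\|A-A'\|^2\lesssim\Lambda\,\mathsf I(\gamma;\Pi\mid\mathbf y)+pM+|I|2^{-\Lambda}\lesssim\Lambda pM+|I|2^{-\Lambda}.$$

Construct $B'$ in the same way. Jensen's inequality and Lemma 1, summed over at most $dr$ pairs of columns, give $e_I\lesssim\lambda dr(\Lambda pM+|I|2^{-\Lambda})$. Sum over $I$ and use $2^j\lambda=3\theta$. ∎

*Proof of Theorem 2.* Take $\Lambda=\ell$, so that $n2^{-\Lambda}\le1$, and take $J=J(H)$. By (4), $\theta H\le2N(H)$.

For $p=1$ choose $H=2+M\ell^2/r$. Then (14), (15) and Lemmas 4 and 5 give
$$[\![T]\!]^2\lesssim dr\big(N(H)+\theta M\ell^2/r+1\big)\lesssim dr\,(N(H)+1).$$

For general $p$ choose $H=2+pM\ell^3$. Since $\theta2^{-j_0}\le1$, we have $\sum_{j\ge j_0}\sqrt{E_j}\lesssim\sqrt{drn}$. The third bound of Lemma 6 and the triangle inequality give $[\![P]\!]^2\lesssim\ell^3\theta\,drpM+dr$. With (14) and Lemma 4, we again have $[\![T]\!]^2\lesssim dr\,(N(H)+1)$. In both cases Proposition 1 completes the proof. ∎

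*Proof of Theorem 3.* Take $J=0$, so that $\theta=n/C\ge1$ and $\theta\,dpM=\phi\,drn$. Take $\Lambda=\lceil\log_2(2/\phi)\rceil$, so that $2^{-\Lambda}\le\phi$ and $\Lambda\sqrt\phi\lesssim1$. Lemma 4 gives $[\![K]\!]^2\lesssim\Lambda^2\phi\,drn$. For $p=1$, Lemma 5 gives the same bound for $[\![P]\!]^2$.

For general $p$, write $j=j_0+i$ and use the first two bounds of Lemma 6:
$$\frac{[\![P]\!]}{\sqrt{drn}}\lesssim\sqrt\phi+\sum_{i\ge0}\min\big\{2^{-i/2},\,2^{i/2}\Lambda\sqrt\phi\big\}\lesssim(\Lambda\sqrt\phi)^{1/2}.$$
Thus $[\![T]\!]^2\lesssim\Lambda\sqrt\phi\,drn$ in general, and $[\![T]\!]^2\lesssim\Lambda^2\phi\,drn$ for $p=1$. Apply Proposition 1. ∎

### D Proof of Theorem 4

We again fix the learner's random bits and condition on $O$. Write $i\sim j$ if $i\ne j$ and $y_i=y_j$. By Proposition 2, $[\![T]\!]=[\![P]\!]$ for $P=\beta\sum_{i\sim j}g_i\nu_j^\top$.

Put $e_t^\perp=U_\perp^\top e_t$ and $e_t^\parallel=U^\top e_t$. Given the labels and indices, the observed inputs consist of two independent Gaussian families, $(g_{i_t}+\sigma e_t^\perp)_t$ and $(a_{i_t}+\sigma e_t^\parallel)_t$. The centered vectors
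$$g_i-\frac1\sigma\sum_{t:\,i_t=i}e_t^\perp\qquad\text{and}\qquad\nu_j-\frac{\sqrt{1-\rho}}{\sigma}\sum_{t:\,i_t=j}e_t^\parallel$$
are uncorrelated with every observation, hence independent of the observations. The perpendicular and parallel variables remain independent given the observations, so conditional means of their products factorize. Therefore $[\![P]\!]=[\![P']\!]$, where
$$P'=\frac\rho{\sigma^2}\sum_{t,\tau:\ i_t\sim i_\tau}e_t^\perp(e_\tau^\parallel)^\top .$$

Now condition on the whole data set. The pairs $(i_t,e_t)$ are independent, so the argument for (17) applies to $P'$, with the data set in place of $Z$. Let $b_{t,j}$ be the conditional mean of $\sum_{\tau<t:\,i_\tau=j}e_\tau$ given the data set and $s_{t-1}$. If $n_{\max}$ is the largest class size, step $t$ contributes at most
$$\frac{\rho^2}{\sigma^4}\cdot\frac dn\,\mathbb E\sum_i\Big\|\sum_{j\sim i}b_{t,j}\Big\|^2\le\frac d{\sigma^4n}\,\mathbb E\Big[n_{\max}^2\sum_j\|b_{t,j}\|^2\Big].$$

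Let $u_{\max}$ be the largest number of times that an index is drawn. It is independent of the data set. Conditioning also on the indices and using (F1) bounds the last expectation by $2M\,\mathbb E[n_{\max}^2]\,\mathbb E[u_{\max}]$. Chernoff's bound gives $\mathbb En_{\max}^2\lesssim(k+\ell)^2$ and $\mathbb Eu_{\max}\lesssim p+\ell$. Summing over the $pn$ steps,
$$[\![T]\!]^2\lesssim\sigma^{-4}dMp\,(p+\ell)(k+\ell)^2 .$$
Proposition 1 gives (11). ∎

### E Proof of Theorem 1

Since $N(H)\le n$, the hypothesis implies that $n$ is large, $dr\le n$ and $S\lesssim\ell$. Also $r\le m\lesssim r\ell$. We call an event *likely* if it fails with probability $O(n^{-10})$. We use $O(n^3)$ likely events. Their failures add $O(1/n)\lesssim d/N(pH)$ to the error. The Gaussian, chi-square, Chernoff and Bernstein tail bounds used below are standard [21].

**Number of pairs.** In a window of length $L$, Algorithm 2 forms $Y=\sum_c\lfloor n_c/2\rfloor$ disjoint pairs, where $n_c$ counts the examples of the admitted class $c$. The pairs depend only on the labels.

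To bound $Y$ from below, use only a Poisson number of examples with mean $L/2$. It is likely that this number is at most $L$. The class counts become independent Poisson variables with means $\lambda_c=Lq_c/2$. Split each into $\lceil\lambda_c\rceil$ independent Poisson variables of equal mean, and count those that are at least $2$. This count is a lower bound on $Y$. It is a sum of independent indicators with mean $\gtrsim\sum_c\min(\lambda_c,\lambda_c^2)$. By Chernoff's bound and (4), it is likely that
$$Y\gtrsim N(H)/\ell^3\ge c_0dr\ell^3\ \ \text{in each window of step 2},\qquad Y\gtrsim N(pH)\ \ \text{in step 4}.$$

**One update.** No example is fed to Algorithm 2 twice. Given $O$, $Z$, the labels and the current $R$, the pairs $(x,x')$ of a call are therefore independent. Each satisfies
$$\mathbb E\big[x'(w_c-R^\top x')^\top\big]=\mathbb E\big[x'(x-x')^\top\big]R=(\rho UU^\top-\mathrm{Id})R .$$
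Hence $\widetilde R=\rho UU^\top R+\Delta$, where $\Delta$ is an average of $Y$ independent centered matrices.

The entries of $w_c-R^\top x'$ have sub-Gaussian norm $O(1)$, because the class center cancels. The entries of $U_\perp^\top x'$ are standard Gaussian. It is likely that all centers of observed classes have entries $O(\sqrt\ell)$, and then the entries of $U^\top x'$ have sub-Gaussian norm $O(\sqrt\ell)$. By Bernstein's inequality, each entry of $O^\top\Delta$ is likely to be $O(\ell/\sqrt Y)$. For $c_0$ large and $\delta=\rho/12$, this gives in every call
$$\|\Delta\|\le\delta,\qquad\|U^\top\Delta\|\le\delta\sqrt{m/d}. \tag{18}$$
In step 4 the width is $r$, and a direct variance computation also gives
$$\mathbb E\|U_\perp^\top\Delta\|_F^2\lesssim dr/Y. \tag{19}$$

We store $R$ and $F$ to precision $n^{-20}$. It is likely that all their entries stay below $n^2$, so $O(\ell)$ bits per entry suffice. The rounding adds $O(n^{-10})$ to $\Delta$ in Frobenius norm, which is absorbed in (18) and (19).

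**First stage.** Let $\alpha$ be the $r$-th singular value of $U^\top R$. If $m=d$, then $\alpha=1$ initially. Otherwise the initial $R$ has the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ for a standard Gaussian $\Gamma\in\mathbb R^{d\times m}$. For $c_1$ large, it is likely that the $r$-th singular value of $U^\top\Gamma$ is at least $\sqrt m/2$ and that $\|\Gamma\|\le3\sqrt d$. In both cases $\alpha\ge\frac16\sqrt{m/d}$.

Suppose that this inequality holds before an update. Let $W\in\mathbb R^{m\times r}$ contain the top right singular vectors of $U^\top R$. By (18), the smallest singular value of $U^\top\widetilde RW$ is at least $\rho\alpha/2$, while $\|U_\perp^\top\widetilde RW\|\le\delta$. If we keep $m$ singular vectors, the range of the new $R$ contains that of $\widetilde RW$. The new value of $\alpha$ is then at least
$$\Big(1+\frac{4\delta^2}{\rho^2\alpha^2}\Big)^{-1/2}\ge\min\{\tfrac12,\,2\alpha\}.$$
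After $S-1$ windows we therefore have $\alpha\ge1/2$.

Whenever $\alpha\ge1/2$, the $r$-th singular value of $\widetilde R$ is at least $\rho/2-\delta\ge\rho/3$. Its top $r$ left singular vectors $R'$ then satisfy
$$\|U_\perp^\top R'\|\le\frac3\rho\,\|U_\perp^\top\Delta\| \tag{20}$$
in both the operator norm and the Frobenius norm. In the last window, (18) and (20) give $\|U_\perp^\top R'\|\le1/4$. So $\alpha\ge1/2$ still holds after the width is reduced to $r$.

**Second stage.** Apply (20) in step 4, and then (19):
$$\varepsilon=\frac1r\,\mathbb E\|U_\perp^\top\widehat U\|_F^2\lesssim\frac d{N(pH)} .$$

**Memory.** The matrices $R$ and $F$ take $O(dm\ell)=O(dr\ell^2)$ bits. Consider an admitted set of classes with $\sum_c\min(1,k_c)\le h$, and let $m'\in\{m,r\}$ be the current width. At most $h$ of these classes have $k_c\ge1$. The number of examples from the others is binomial with mean at most $h$. It is thus likely that the table never has more than $O(h+\ell)$ entries.

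At any time, the sum of $\|R^\top x\|^2$ over the table is at most a constant times
$$\sum\|z_c\|^2+\sum\|R^\top(x-\sqrt\rho\,Uz_c)\|^2 .$$
Given the labels, each sum is stochastically dominated by a constant times a chi-square variable with $O((h+\ell)m')$ degrees of freedom. Both sums are therefore likely to be $O((h+\ell)m')$. By Cauchy–Schwarz, the stored integers fit in $O((h+\ell)m')$ bits when written in unary with a sign.

In step 2 we have $h=\max\{2,H/\ell\}$ and $m'\lesssim r\ell$. In step 4 we have $h=H+1$ and $m'=r$. In both cases the table takes $O(rH+r\ell^2)$ bits. Its index is a bitmap of the admitted classes when all $k_c\ge1$, and a list of labels otherwise. If a memory bound is exceeded or $Y=0$, the learner stops and returns a fixed output. This happens only when a likely event fails. ∎
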